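\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Unavoidable Polarization in Two-Party Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much disagreement and polarization a connected undirected network can force when the two opposing leaders of the French-DeGroot model are placed as well as possible. For unweighted networks with sufficiently many nodes $n$, we give the exact answer for every convex combination of the two indices. The worst network is the ring or the complete graph, and the switch occurs when the weight on disagreement is $1/7+o(1)$. For polarization alone, the ring forces $n/12+O(1/n)$, and every other large unweighted network forces less by a constant factor. We then consider weighted networks. If the ratio of the largest to the smallest edge weight is $o(n)$, some placement has polarization at most $n/12+o(n)$. This fails for ratios of order $n$, where we construct networks that force $0.084n$. With arbitrary weights, no network forces more than $(n+1)/6$.
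\end{abstract}

\noindent\emph{Keywords:} Opinion Dynamics, Leader Placement, Resistance Distance, Extremal Graphs

\section{Introduction}
When two members of a social network hold opposite opinions and never revise them, the others need not reach agreement. How divided they become depends on the links in the network and on the positions of these two leaders. It is natural to ask how much of the division is due to the network alone.

A standard setting for this question is the French-DeGroot model. The leaders hold opinions $0$ and $1$, and every other node moves toward the average opinion of its neighbors. Yi and Patterson~\cite{YP19} studied two indices of the steady state. The \emph{disagreement} $\cD$ sums the squared opinion differences across edges, and the \emph{polarization} $\cP$ sums the squared deviations from the mean opinion. In a network with $n$ nodes, $\cP$ lies between $1/2$ and $n/4$. Their barbell example shows that one network can come close to both extremes: $\cP$ is linear in $n$ for leaders in different cliques, but it equals $1/2$ for suitable leaders in the same clique. The barbell therefore permits polarization but does not force it.

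In this work, we study what a network forces. We call the minimum of an index over all placements of the two leaders its \emph{unavoidable} value, and we ask which connected network makes this value largest. We prove the following.
\begin{itemize}
\item Among unweighted networks with $n$ sufficiently large, the unavoidable value of $\rho\cD+(1-\rho)\cP$ is maximized only by the ring or the complete graph. For fixed $\rho$, the maximizer is the ring if $\rho<1/7$ and the complete graph if $\rho\ge 1/7$ (Theorem~\ref{main.thm}).
\item The unavoidable polarization of the ring is $n/12+O(1/n)$. That of every other sufficiently large unweighted network is at most $(1/12-\delta)n$, for an absolute constant $\delta>0$ (Theorem~\ref{gap.thm}).
\item If the edge weights are within a factor $\omega$ of each other, some placement has $\cP\le n/12+O(\sqrt{\omega n})$. When $\omega=o(n)$, the ring is also asymptotically worst for every convex Lipschitz penalty on the deviation from the mean opinion (Theorem~\ref{twelve.thm}).
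\item The condition $\omega=o(n)$ cannot be relaxed to $\omega=O(n)$. There are networks with $\omega=O(n)$ in which every placement has $\cP\ge0.084n>n/12$ (Theorem~\ref{example.thm}). For arbitrary weights, some placement has $\cP\le (n+1)/6$ (Theorem~\ref{six.thm}).
\end{itemize}
We do not compute $\delta$ or the size from which the first two statements hold, and we do not determine the best constant for arbitrary weights.

The main idea is to place both leaders next to the least central node of the network. As a leader, this node would obtain at most half of the average opinion against any opponent. Each possible opponent thus gives one inequality. In a network that forces large polarization, these inequalities together say that the opinions are, up to a small error, no more spread out than a uniform distribution on an interval of length one.

\emph{Related Work: }
The two indices were introduced for the Friedkin-Johnsen model in~\cite{MMT18}. In that model, the complete graph is known to be the best defense against adversarial opinions for a given total weight~\cite{GKT20}. The closest work to ours is~\cite{YP19}. It expresses the indices through resistance and biharmonic distances, optimizes one leader when the other is given, and designs networks whose \emph{worst} placement is good. We reverse the last problem and look for the networks whose \emph{best} placement is bad. We know of no earlier general upper bound on the polarization of the best placement other than the trivial $n/4$.

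Mackin and Patterson~\cite{MP19} place a leader to maximize opinion diversity in particular graph families, including rings. Acemoglu et al.~\cite{ACFO13} show that most opinions nearly agree when the network mixes quickly relative to the centrality of the leaders; our bounds need no mixing assumption. We use the formula for opinions in terms of resistances from~\cite{CF16}; the resulting average opinion is studied in~\cite{YCP21}. Our Lemma~\ref{local.lem} is a localized form of the biharmonic Foster theorem of Black et al.~\cite{BLWN24}. The circle is also extremal, with constant $1/12$, for the tau constant of bridgeless metrized graphs~\cite{Cin11}. That is a different quantity, and our proofs do not use it.

\emph{Paper Outline: }
Section~\ref{pre.sec} collects the facts about electrical networks that we need, and Section~\ref{form.sec} states the model and the problem. Section~\ref{analysis.sec} analyzes leaders placed near the least central node. Section~\ref{ext.sec} proves the extremal results. Section~\ref{example.sec} gives examples that limit their scope, and Section~\ref{conclusion.sec} concludes.

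\section{Preliminaries}\label{pre.sec}
\subsection{Notation}
Throughout, $G=(V,E,w)$ is a connected simple undirected graph with $n\ge2$ nodes and positive edge weights. It is \emph{unweighted} if all weights are $1$. We write $N_v$ for the set of neighbors of $v$, $d_v$ for its weighted degree, $\Delta=\max_v d_v$, and $\omega=w_{\max}/w_{\min}$. The unweighted ring and complete graph are $C_n$ and $K_n$.

The Laplacian is $L$, its pseudoinverse is $L^\dag$, and $e_v$ is the unit vector of node $v$. A vector $f\in\mathbb{R}^V$ is \emph{harmonic} at $v$ if $(Lf)_v=0$. We let $\av f=\frac1n\sum_v f_v$ and $s_+=\max(s,0)$. Scalar functions act on vectors entrywise.

Let $Z$ be uniform on $[-\frac12,\frac12]$, and let $\Psi(\tau)=\E(Z-\tau)_+$. Then $\Psi(\tau)=\frac12(\frac12-\tau)^2$ for $|\tau|\le\frac12$, and $\Psi(\tau)=(-\tau)_+$ otherwise. In both cases $\Psi(\tau)\ge(-\tau)_+$. Every bounded random variable $X$ satisfies
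\begin{equation}\label{var.eq}
\operatorname{Var}X=2\int_{\mathbb{R}}\big[\E(X-t)_+-(\E X-t)_+\big]\,dt ,
\end{equation}
and the integrand is nonnegative.

\subsection{Resistance Distance and Electrical Flows}
The vector $\phi^{ab}=L^\dag(e_a-e_b)$ is the potential of a unit current from $a$ to $b$. The resistance distance is $r_{ab}=\phi^{ab}_a-\phi^{ab}_b$. We use the maximum principle and the following standard facts; see~\cite[Chapters 2 and 4]{LP16}, \cite{KR93}, and, for Kron reduction, \cite{DB13}.
\begin{enumerate}
\item[(F1)] The function $r$ is a metric, and $r_{uv}\le1/w(u,v)$ on edges. For $p\neq q$, $1/r_{pq}$ is the minimum of $f^TLf$ subject to $f_p=0$ and $f_q=1$.
\item[(F2)] The Green function grounded at $y$ is
\[
g_y(z,v)=(e_z-e_y)^TL^\dag(e_v-e_y)=\tfrac12(r_{yz}+r_{yv}-r_{zv}).
\]
It is harmonic in $z$ outside $\{y,v\}$, and $0\le g_y(z,v)\le\min(r_{yz},r_{yv})$.
\item[(F3)] Under a unit current, the edges from a node to its neighbors of lower potential carry total current at most $1$. The same holds for its neighbors of higher potential.
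\item[(F4)] (Foster's theorem) $\sum_{(u,v)\in E}w(u,v)r_{uv}=n-1$.
\item[(F5)] (Kron reduction) For $B\subseteq V$ with $|B|\ge2$, there is a connected weighted graph on $B$ with the same resistance distances. Its Laplacian $L_B$ satisfies $(f|_B)^TL_B(f|_B)\le f^TLf$ for all $f\in\mathbb{R}^V$.
\item[(F6)] (Kirchhoff's theorem) Choose a spanning tree with probability proportional to the product of its weights. The absolute value of the unit $a$-to-$b$ current on an edge is at most the probability that the edge lies on the tree path from $a$ to $b$.
\end{enumerate}

Let $R(v)=\frac1n\sum_z r_{vz}$. This is the reciprocal of the information centrality of $v$~\cite{SZ89}, so we call a maximizer of $R$ a \emph{least central node}. Averaging (F2) over $z$ gives
\begin{equation}\label{R.eq}
2\av{g_y(\cdot,v)}=r_{yv}+R(y)-R(v).
\end{equation}

\section{Problem Formulation}\label{form.sec}
\subsection{System Model}
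A \emph{placement} is a pair $(p,q)$ of distinct nodes. Leader $p$ holds opinion $0$ and leader $q$ holds opinion $1$. Each remaining node is a follower and obeys $\dot x_v=-(Lx)_v$. The steady state $x^{pq}\in[0,1]^V$ is harmonic at all followers, and $x^{pq}_z=g_p(z,q)/r_{pq}$~\cite{CF16}. Since $L^\dag$ is symmetric,
\begin{equation}\label{recip.eq}
\phi^{ab}_q-\phi^{ab}_p=r_{pq}\,(x^{pq}_a-x^{pq}_b)\qquad\text{for all }a,b\in V .
\end{equation}

\subsection{Disagreement and Polarization}
Let $x=x^{pq}$ and $\bar x=x-\av x$. Following~\cite{YP19}, we set
\begin{equation}\label{def.eq}
\cD(p,q)=x^TLx,\qquad
\cP(p,q)=\sum_v\bar x_v^2=\frac1{2n}\sum_{a,b\in V}(x_a-x_b)^2,
\end{equation}
and $\cI_\rho=\rho\cD+(1-\rho)\cP$ for $\rho\in[0,1]$. It is shown in~\cite{YP19} that
\begin{equation}\label{YP.eq}
\cD(p,q)=\frac1{r_{pq}},\qquad \cP(p,q)=\frac{\|L^\dag(e_p-e_q)\|^2}{r_{pq}^2}.
\end{equation}
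Both indices are symmetric in $p$ and $q$, and scaling all weights does not change $\cP$. Taking $f=e_q$ in (F1) gives $\cD\le\Delta$. In an unweighted graph, taking $f=\frac12$ at all followers gives
\begin{equation}\label{Ddeg.eq}
\cD(p,q)\le\frac{d_p+d_q+2\cdot\mathbf 1[q\in N_p]}{4}\le\frac{\Delta+1}2\le\frac n2 .
\end{equation}

\subsection{Unavoidable Values}
We define
\[
\cP^*(G)=\min_{p\ne q}\cP(p,q),\qquad \cI^*_\rho(G)=\min_{p\neq q}\cI_\rho(p,q),\qquad c=\frac{\cP^*(G)}{n}\in\Big(0,\frac14\Big].
\]
Thus $c$ is the smallest opinion variance that any placement achieves.

\begin{problem}\label{main.prob}
Find the largest values of $\cP^*(G)$ and $\cI_\rho^*(G)$ over networks with $n$ nodes, and find the networks that attain them.
\end{problem}

Disagreement scales with the weights, so we study $\cI^*_\rho$ for unweighted graphs. We study $\cP^*$ for weighted graphs as well.

\section{Analysis}\label{analysis.sec}
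We first evaluate the two candidate networks. We then develop the tools for comparing a general network with them.

\subsection{Expressions for the Ring and the Complete Graph}
\begin{proposition}\label{ring.prop}
For $n\ge3$,
\[
\cI^*_\rho(C_n)=\frac{(1-\rho)n}{12}+\frac{1+5\rho}{6}\cdot\frac{n}{\lfloor n^2/4\rfloor},
\qquad
\cI^*_\rho(K_n)=\frac{\rho n}2+\frac{1-\rho}2 .
\]
\end{proposition}
\begin{proof}
The leaders cut the ring into arcs with $k$ and $n-k$ edges, and the opinions are linear along each arc. Hence $\av x=\frac12$ and $\cD=\frac1k+\frac1{n-k}$. Since $\sum_{j=0}^{k-1}(\frac jk-\frac12)^2=\frac k{12}+\frac1{6k}$, we get $\cP=\frac n{12}+\frac{\cD}6$. Both indices are smallest at $k=\lfloor n/2\rfloor$. In $K_n$ all followers have opinion $\frac12$, so $\cD=\frac n2$ and $\cP=\frac12$.
\end{proof}

\subsection{Degrees and Resistance Balls}
A network that forces linear polarization must be thin in the following sense.

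\begin{lemma}\label{thin.lem}
Let $w_{\max}=1$ and $\Gamma=4/c^3$. Then $\Delta\le4/c^2$, and
\begin{equation}\label{ball.eq}
|\{z: r_{vz}\le M\}|\le1+\Gamma M\qquad\text{for all }v\in V,\ M\ge0 .
\end{equation}
\end{lemma}

The proof uses the next lemma, which finds a good placement inside any large set of nodes at comparable distances.

\begin{lemma}\label{local.lem}
Let $B\subseteq V$ with $|B|\ge2$, and suppose $0<r_0\le r_{pq}\le r_1$ for all distinct $p,q\in B$. Then some distinct $p,q\in B$ satisfy
\[
\frac{\cP(p,q)}n\le\frac{r_1}{2r_0(|B|-1)} .
\]
\end{lemma}
\begin{proof}
Fix $a,b\in V$ and let $\phi=\phi^{ab}$. By~\eqref{recip.eq}, the interval $[\min_B\phi,\max_B\phi]$ has length at most $r_1$. Let $\psi$ be $\phi$ truncated to this interval. Truncation is nondecreasing and $1$-Lipschitz, so
\[
\psi^TL\psi\le\psi^TL\phi=\psi_a-\psi_b\le r_1 .
\]
Let $\tilde w$ be the weights of the Kron reduction onto $B$. Since $\psi=\phi$ on $B$, (F5) gives $\sum\tilde w(p,q)(\phi_p-\phi_q)^2\le r_1$, where the sum is over the reduced edges. We average over all $(a,b)\in V^2$ and use~\eqref{recip.eq} and~\eqref{def.eq} to obtain
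\[
\sum\tilde w(p,q)\,r_{pq}^2\,\frac{2\cP(p,q)}n\le r_1 .
\]
By (F4) in the reduced graph, $\sum\tilde w(p,q)r_{pq}^2\ge r_0(|B|-1)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{thin.lem}]
Since $\cD\le\Delta$, distinct nodes are at resistance distance at least $1/\Delta$. Let $d_v=\Delta$. By (F3) and~\eqref{recip.eq},
\[
\sum_{u\in N_v}w(u,v)\,r_{uv}\,|x^{vu}_a-x^{vu}_b|\le2\qquad\text{for all }a,b.
\]
The average of $|x^{vu}_a-x^{vu}_b|$ over $(a,b)$ is at least the average of its square, which is at least $2c$. Thus $\sum_u w(u,v)r_{uv}\le1/c$.

It follows that the neighbors with $r_{uv}\le2/(c\Delta)$ carry total weight at least $\Delta/2$, so there are at least $\Delta/2$ of them. Apply Lemma~\ref{local.lem} to these neighbors together with $v$, with $r_0=1/\Delta$ and $r_1=4/(c\Delta)$. This gives $c\le4/(c\Delta)$, which is the first claim.

If a ball $B$ of radius $M$ has at least two nodes, Lemma~\ref{local.lem} with $r_1=2M$ gives $|B|-1\le\Delta M/c\le\Gamma M$.
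\end{proof}

\subsection{Leaders Near a Least Central Node}
The following theorem compares the distribution of opinions with a uniform distribution of the same mean. The parameter $\eta$ allows the node $y$ to be only approximately least central, which we will need in Section~\ref{unw.sec}.

\begin{theorem}\label{key.thm}
Let $w_{\max}=1$, $\Gamma=4/c^3$ and $\eta\ge\omega$. Suppose that a node $y$ and a placement $(p,q)$ satisfy
\[
R(y)\ge\max_vR(v)-\eta,\qquad r_{yp}\le\eta,\qquad r_{yq}\le\eta .
\]
Let $x=x^{pq}$ and $\mu=\av x$. Then, for every $t\in\mathbb{R}$,
\[
\av{(x-t)_+}\le\Psi(t-\mu)+9\sqrt{\Gamma\eta/n}.
\]
\end{theorem}

For $s,t\in[0,1]$, define the tent function
\[
\Lambda_t(s)=\min\Big(\frac st,\frac{1-s}{1-t}\Big),
\]
where $\Lambda_0(s)=1-s$ and $\Lambda_1(s)=s$. Checking the cases $s\le t$ and $s\geq t$ gives
\begin{gather}
t(1-t)\Lambda_t(s)=(1-t)s-(s-t)_+ ,\label{tent1.eq}\\
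1-\Lambda_t(s)-\Lambda_s(t)\le|s-t|\le1-\Lambda_t(s).\label{tent2.eq}
\end{gather}
The tent function lets us bound the Green function by the opinions.

\begin{lemma}\label{tent.lem}
Let $x=x^{pq}$, and let $r_{yp},r_{yq}\le\eta$. Then for all $z,v\in V$,
\begin{align}
g_y(z,v)&\le r_{yv}\,\Lambda_{x_v}(x_z)+\eta,\label{point.eq}\\
R(y)-R(v)&\le r_{yv}\big(2\av{\Lambda_{x_v}(x)}-1\big)+2\eta.\label{avg.eq}
\end{align}
\end{lemma}
\begin{proof}
Let $h$ be $x/x_v$ or $(1-x)/(1-x_v)$, whenever the denominator is nonzero. Then $h\ge0$ and $h_v=1$. The vector $r_{yv}h+\eta-g_y(\cdot,v)$ is harmonic outside $\{y,p,q,v\}$, and by (F2) it is nonnegative on this set. By the maximum principle it is nonnegative everywhere, which proves~\eqref{point.eq}. Averaging over $z$ and using~\eqref{R.eq} gives~\eqref{avg.eq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{key.thm}]
Let $\epsilon=\sqrt{\Gamma\eta/n}$ and $\Phi(t)=\av{(x-t)_+}-\Psi(t-\mu)$. The function $\Phi$ is a difference of two nonincreasing $1$-Lipschitz functions, so it is $1$-Lipschitz. If $t<0$ or $t\ge1$, then $\av{(x-t)_+}=(\mu-t)_+$, and so $\Phi(t)\le0$.

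Fix $t\in[0,1)$. The set $A=\{z:x_z>t\}$ contains $q$ but not $p$. Among the endpoints of edges between $A$ and $V\setminus A$, choose $v$ so that $M=r_{yv}$ is largest. Let $(v,v')$ be such an edge.

\emph{Case 1: $M\ge\eta/\epsilon$.}
Let $s=x_v$. We have $r_{vv'}\le\omega\le\eta$, so $g_y(v',v)\ge M-\eta$ by the triangle inequality. Then~\eqref{point.eq} and~\eqref{tent2.eq} give
\[
|s-t|\le|x_v-x_{v'}|\le2\eta/M\le2\epsilon .
\]
Since $R(y)-R(v)\ge-\eta$, inequality~\eqref{avg.eq} gives $\av{\Lambda_s(x)}\ge\frac12-\frac32\epsilon$. By~\eqref{tent1.eq},
\[
\av{(x-s)_+}\le(1-s)\Big(\mu-\frac s2\Big)+\frac38\epsilon .
\]
On the other hand,
\[
\Psi(s-\mu)\ge\E\Big[(Z-s+\mu)\,\mathbf 1[Z>s-\tfrac12]\Big]=(1-s)\Big(\mu-\frac s2\Big).
\]
Thus $\Phi(s)\le\frac38\epsilon$, and so $\Phi(t)\le3\epsilon$.

\emph{Case 2: $M<\eta/\epsilon$.}
Let $S$ be the smaller of $A$ and $V\setminus A$, and let $\sigma=|S|/n\le\frac12$. If $S=A$, then $\av{(x-t)_+}\le\sigma$. Otherwise $\av{(x-t)_+}=\mu-t+\av{(t-x)_+}\le\mu-t+\sigma$. In both cases $\Phi(t)\le\sigma$, so it suffices to bound $\sigma$.

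Choose $a\in S$ so that $H=r_{ya}$ is largest. For $z\in S$, (F2) gives $g_y(z,a)\le H-\frac12r_{za}$. The vector $g_y(\cdot,a)$ is harmonic outside $S\cup\{y\}$, vanishes at $y$, and is at most $M$ at the endpoints of the edges leaving $S$. Hence $g_y(z,a)\le M$ for $z\notin S$. By~\eqref{R.eq},
\[
H-\eta\le2\av{g_y(\cdot,a)}\le2M+2\sigma H-\frac1n\sum_{z\in S}r_{za}.
\]

We now apply~\eqref{ball.eq} twice. With center $y$, it gives $H\ge(|S|-1)/\Gamma$. With center $a$, it shows that the $j$-th nearest other node is at distance at least $j/\Gamma$, so $\sum_{z\in S}r_{za}\ge|S|(|S|-1)/(2\Gamma)$. Therefore
\[
2M+\eta\ge(1-2\sigma)H+\frac1n\sum_{z\in S}r_{za}
\ge\frac{|S|-1}\Gamma\Big(1-\frac{3\sigma}2\Big)\ge\frac{|S|-1}{4\Gamma}.
\]
Since $\Gamma\eta\ge1$, we have $1/n\le\epsilon^2$, and we obtain $\sigma\le8\epsilon+5\epsilon^2$. This is at most $9\epsilon$ if $\epsilon\le\frac15$. If $\epsilon>\frac15$, then $\sigma\le\frac12<9\epsilon$.
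\end{proof}

\section{Extremal Networks}\label{ext.sec}
We now apply these estimates to Problem~\ref{main.prob}, beginning with the bounds that allow weights.

\subsection{Weighted Networks}
\begin{theorem}\label{twelve.thm}
Every connected graph with $n$ nodes and weight ratio $\omega$ satisfies
\[
\cP^*(G)\le\frac n{12}+1500\sqrt{\omega n}.
\]
Further, there is a placement such that, for all convex $1$-Lipschitz functions $F:[-1,1]\to\mathbb{R}$ simultaneously,
\[
\av{F(\bar x)}\le\E F(Z)+36\,(\omega/n)^{1/5}.
\]
\end{theorem}
\begin{proof}
Scale the weights so that $w_{\max}=1$. Let $y$ be a least central node and let $u\in N_y$. Theorem~\ref{key.thm} applies to the placement $(y,u)$ with $\eta=\omega$. For the opinion of a uniformly random node, the integrand in~\eqref{var.eq} vanishes outside $[0,1]$. Comparing with~\eqref{var.eq} for $\mu+Z$ gives
\[
\frac{\cP(y,u)}n\le\frac1{12}+18\sqrt{\Gamma\omega/n}.
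\]
If $c\le\frac1{12}$, the first claim is immediate. Otherwise $\Gamma\le6912$, and $18\sqrt{6912}<1500$.

For the second claim, let $\theta=(\omega/n)^{1/5}$. We find a placement with
\begin{equation}\label{stop.eq}
\av{(\bar x-\tau)_+}\le\Psi(\tau)+18\theta\qquad\text{for all }\tau .
\end{equation}
If $c\ge\theta$, then $\sqrt{\Gamma\omega/n}\le2\theta$, so $(y,u)$ satisfies~\eqref{stop.eq}. If $c<\theta$, take a placement with $\av{\bar x^2}=c$. Then
\[
\av{(\bar x-\tau)_+}=\tfrac12\big(\av{|\bar x-\tau|}-\tau\big)\le\tfrac12\big(\sqrt{c+\tau^2}-\tau\big)\le\Psi(\tau)+\frac c2 .
\]
The last step uses $\sqrt{c+\tau^2}\le c+\tau^2+\frac14$ for $|\tau|\le\frac12$, and $\sqrt{c+\tau^2}\le|\tau|+c$ otherwise.

Finally, each $F$ is an affine function plus $\int(\,\cdot-\tau)_+\,d\nu(\tau)$, for a positive measure $\nu$ of mass at most $2$. Since $\av{\bar x}=\E Z=0$, integrating~\eqref{stop.eq} against $\nu$ completes the proof.
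\end{proof}

On the ring, the opinions form two arithmetic progressions, so every placement has $\av{F(\bar x)}=\E F(Z)+O(1/n)$. The leading terms in Theorem~\ref{twelve.thm} are therefore best possible.

Inequality~\eqref{stop.eq} also has a direct interpretation. Split the nodes in any way into two camps of sizes $\sigma n$ and $(1-\sigma)n$. With $\tau=\frac12-\sigma$, the sum of $\bar x$ over the first camp is at most $n(\sigma\tau+\Psi(\tau)+18\theta)=n(\frac12\sigma(1-\sigma)+18\theta)$. Hence the mean opinions of the two camps differ by at most $\frac12+\frac{18\theta}{\sigma(1-\sigma)}$.

Next we give a bound that does not depend on the weights.

\begin{theorem}\label{six.thm}
Every connected weighted graph has an edge $(p,q)$ with $\cP(p,q)\le(n+1)/6$.
\end{theorem}
\begin{proof}
In a tree on $n$ nodes, the hop distances from a leaf sum to at most $\binom n2$. By induction, the hop distances between unordered pairs sum to at most $\binom{n+1}3$. Thus~\eqref{recip.eq} and (F6) give
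\[
\sum_{(p,q)\in E}w(p,q)\,r_{pq}\sum_{\{a,b\}}|x^{pq}_a-x^{pq}_b|\le\binom{n+1}3 .
\]
By (F4), the inner sum is at most $n(n+1)/6$ for some edge. By~\eqref{def.eq}, it is at least $n\cP(p,q)$.
\end{proof}

\subsection{Unweighted Networks}\label{unw.sec}
We first show that no other large unweighted network comes close to the polarization forced by the ring.

\begin{theorem}\label{gap.thm}
There are constants $\delta>0$ and $n_0$ such that every connected unweighted graph $G\neq C_n$ with $n\ge n_0$ nodes satisfies $\cP^*(G)\le(\frac1{12}-\delta)n$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of connected unweighted graphs, none of them a ring, with $n\to\infty$ and $\liminf c\ge\frac1{12}$. By Lemma~\ref{thin.lem}, $\Delta$ and $\Gamma$ are bounded. A leaf and its neighbor give $\cP<1$, so we may assume that there are no leaves. Hence $\Delta\ge3$. All resistance distances are at most $n$.

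\emph{Step 1: the opinions are asymptotically uniform.}
Suppose that $R(y)\ge\max R-o(n)$, and let $x=x^{pq}$ for distinct $p,q\in N_y\cup\{y\}$. Let $X$ be a subsequential limit in distribution of the opinion of a uniformly random node, and let $\mu=\E X$. Theorem~\ref{key.thm}, with $\eta=o(n)$, gives
\[
\E(X-t)_+\le\E(\mu+Z-t)_+\qquad\text{for all }t.
\]
Also $\operatorname{Var}X\ge\liminf c\ge\operatorname{Var}Z$. By~\eqref{var.eq} and continuity, equality holds for every $t$. So $X$ has the law of $\mu+Z$. As $X\in[0,1]$, it is uniform on $[0,1]$.

The limit law is continuous, so the fraction of opinions in an interval of $[0,1]$ converges to its length, uniformly over intervals. For $0<\lambda<1$, the set $\{s:\Lambda_t(s)\ge\lambda\}$ is an interval of length $1-\lambda$. Integrating over $\lambda$ gives
\begin{equation}\label{half.eq}
\sup_{t\in[0,1]}\big|\av{\Lambda_t(x)}-\tfrac12\big|\to0 .
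\end{equation}

\emph{Step 2: all nodes are almost least central.}
Apply Step~1 to a least central node and one of its neighbors. Then~\eqref{avg.eq} with $\eta=1$ and~\eqref{half.eq} give $\max R-\min R=o(n)$.

We may therefore apply Step~1 to a node $y$ of degree $\Delta$, which we now fix. Call a placement \emph{local} if both leaders lie in $N_y\cup\{y\}$. The number of local placements is bounded.

\emph{Step 3: two nodes are far apart in opinion under all local placements.}
Let $x$ be the steady state of a local placement, and let $a,b$ be independent uniformly random nodes. By~\eqref{point.eq}, the random variable
\[
Y=r_{yb}\,\Lambda_{x_b}(x_a)+1-g_y(a,b)
\]
is nonnegative. By~\eqref{R.eq}, \eqref{half.eq} and Step~2, $\E Y=o(n)$. By~\eqref{ball.eq}, for each $\tau>0$ the event $r_{yb}\le\tau n$ has probability at most $\Gamma\tau+1/n$. Ignoring the event $b=y$, we conclude that
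\[
\Lambda_{x_b}(x_a)-\frac{g_y(a,b)}{r_{yb}}=\frac{Y-1}{r_{yb}}\to0\quad\text{in probability}.
\]
The ratio $g_y(a,b)/r_{yb}$ does not depend on the placement. So the values of $\Lambda_{x_b}(x_a)$ under any two local placements differ by $o(1)$ in probability. The same is true of $\Lambda_{x_a}(x_b)$.

Let $\zeta=1/40$ and fix one local placement. By Step~1, the event $\{x_a\le\zeta,\ x_b\ge1-\zeta\}$ has probability tending to $\zeta^2>0$. On this event both tent values are at most $2\zeta$. Hence, for large $n$, there are nodes $a,b$ for which both tent values are at most $3\zeta$ under every local placement. By~\eqref{tent2.eq},
\[
|x^{pq}_a-x^{pq}_b|\ge1-6\zeta=0.85\qquad\text{for all distinct }p,q\in N_y\cup\{y\}.
\]

\emph{Step 4: too much current passes through $y$.}
By~\eqref{Ddeg.eq}, $r_{pq}\ge2/(\Delta+1)$ for $p\ne q$. So by~\eqref{recip.eq}, the values of $\phi^{ab}$ on $N_y\cup\{y\}$ are pairwise at least $1.7/(\Delta+1)$ apart. At least $k=\lceil\Delta/2\rceil\ge2$ neighbors have potentials on the same side of $\phi^{ab}_y$. The edges from $y$ to these neighbors carry total current at least
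\[
\frac{1.7}{\Delta+1}(1+\dots+k)\ge0.85\cdot\frac{k(k+1)}{2k+1}\ge0.85\cdot\frac65>1 .
\]
This contradicts (F3).
\end{proof}

We can now solve Problem~\ref{main.prob} for all large unweighted networks.

\begin{theorem}\label{main.thm}
There is a constant $n_1$ such that, for all $n\ge n_1$ and all $\rho\in[0,1]$, every connected unweighted graph $G\notin\{C_n,K_n\}$ on $n$ nodes satisfies
\[
\cI^*_\rho(G)<\max\{\cI^*_\rho(C_n),\,\cI^*_\rho(K_n)\}.
\]
In particular, for fixed $\rho$ and all sufficiently large $n$, the unique maximizer of $\cI_\rho^*$ among connected unweighted graphs is $C_n$ if $\rho<\frac17$, and $K_n$ if $\rho\ge\frac17$.
\end{theorem}
\begin{proof}
The second statement follows from the first, because Proposition~\ref{ring.prop} gives
\[
\cI^*_\rho(K_n)-\cI^*_\rho(C_n)=\frac{(7\rho-1)n}{12}+\frac{1-\rho}2-O(1/n).
\]
Suppose that the first statement fails along a sequence of pairs $(G,\rho)$ with $n\to\infty$. Then
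\begin{equation}\label{low.eq}
\cI^*_\rho(G)\ge\max\Big\{\frac{(1-\rho)n}{12},\frac{\rho n}2\Big\}\ge\frac n{14}.
\end{equation}
We pass to a subsequence along which $c$ converges.

If $\lim c>0$, Lemma~\ref{thin.lem} gives $\cD\le\Delta=O(1)$, so $\cI_\rho^*(G)\le(1-\rho)cn+O(1)$. By~\eqref{low.eq}, $1-\rho$ stays bounded away from $0$, and then $\lim c\ge\frac1{12}$. This contradicts Theorem~\ref{gap.thm}.

Hence $c\to0$. Since $\cD\le n/2$, inequality~\eqref{low.eq} gives $\rho\ge\frac17-o(1)$. By~\eqref{low.eq} again, any placement with $\cP=o(n)$ has $\cD\ge n/2-o(n)$. Together with~\eqref{Ddeg.eq}, this shows that
\begin{equation}\label{star.eq}
\cP(p,q)=o(n)\quad\Longrightarrow\quad d_p=n-o(n)\ \text{ and }\ d_q=n-o(n).
\end{equation}

In particular, some node $v$ has degree $n-o(n)$. Let $u\neq v$ and $x=x^{vu}$. The disagreement equals the current into $v$, so $\cD(v,u)=\sum_{z\in N_v}x_z$. Thus
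\[
\cP(v,u)\le\sum_zx_z^2\le\cD(v,u)+n-d_v .
\]
By~\eqref{low.eq}, $\cD(v,u)\ge n/15$ for all $u\ne v$ once $n$ is large. So all resistances between distinct nodes lie in $[2/n,30/n]$.

Let $B$ consist of the $\lceil\sqrt n\,\rceil$ nodes of smallest degree. Lemma~\ref{local.lem} gives a placement in $B$ with $\cP=O(\sqrt n)$. By~\eqref{star.eq}, the minimum degree outside $B$ is $n-o(n)$. A follower $z$ holds the average opinion of its neighbors, so $|\bar x_z|\le1-d_z/n$. It follows that $\cP=o(n)$ uniformly over all placements. By~\eqref{star.eq}, the minimum degree of $G$ is $n-1-k$ with $k=o(n)$. As $G\ne K_n$, we have $k\geq1$.

Take nonadjacent nodes $p$ and $q$. Their degrees are at most $n-2$, so $\cD(p,q)\le n/2-1$ by~\eqref{Ddeg.eq}. The complement of $G$ has maximum degree $k$, so its Laplacian has norm at most $2k$. Thus the nonzero eigenvalues of $L$ lie in $[n-2k,n]$, and~\eqref{YP.eq} gives
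\[
\cP(p,q)\le\frac{n^2}{2(n-2k)^2}=\frac12+o(1).
\]
Therefore $\cI^*_\rho(G)\le\cI^*_\rho(K_n)-\rho+o(1)<\cI^*_\rho(K_n)$, a contradiction.
\end{proof}

\section{Examples}\label{example.sec}
In this section, we show that the constant $1/12$ depends both on the freedom to choose the two leaders and on the restriction of the weights.

The first example concerns the leader selection problem of~\cite{YP19}, in which one leader is given. There the trivial bound is asymptotically sharp.

\begin{proposition}
Let $G$ be the unweighted graph formed by two disjoint cliques of equal size and a node $p$ that is joined to each clique by one edge. Then $\cP(p,q)=n/4-O(1)$ for every $q\neq p$.
\end{proposition}
\begin{proof}
The clique that does not contain $q$ has opinion $0$. For $z$ in the other clique, $1-x_z=g_q(z,p)/r_{pq}\le r_{qz}=O(1/n)$, because $r_{pq}\ge1$.
\end{proof}

The second example shows that weights with a linear ratio can force more polarization than the ring does.

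\begin{theorem}\label{example.thm}
There is a constant $C$ such that, for all sufficiently large $n$, some connected weighted graph on $n$ nodes has $\omega\le Cn$ and $\cP^*(G)\ge0.084\,n$. The graph is a ring with a bounded number of chords.
\end{theorem}

We first design a family of opinion profiles with large variance. We then build a network that realizes them.

\begin{lemma}\label{profile.lem}
There is a positive nonincreasing function $f$ on $[0,1]$, constant on $(\frac12,1]$, with the following property. For every $t\in[0,\frac12]$, the function $F_t=\mathbf 1_{[t,1]}\,f/f(t)$ has variance at least $\gamma=0.0841$ under Lebesgue measure on $[0,1]$.
\end{lemma}
\begin{proof}
Note that $\sqrt\gamma=0.29$. Let $\beta=\sqrt{\gamma-1/16}$, so that $0.1469<\beta<0.147$. Define $\alpha(s)$ and $\lambda(s)\geq 0$ by
\[
\alpha(0)=0.29,\qquad \alpha'=1-\lambda\alpha,
\]
where $\lambda=(1-2\alpha)/(2\gamma)$ until the time $s_1$ at which $\alpha$ reaches $\frac14+\beta$, and $\lambda=0$ afterwards. Before $s_1$ we have $\alpha'=((\alpha-\frac14)^2+\beta^2)/\gamma$. Since $\arctan(0.04/\beta)<0.27$,
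\[
s_1=\frac\gamma\beta\Big(\frac\pi4-\arctan\frac{0.04}\beta\Big)>0.572\cdot0.515>0.294>2\beta .
\]

Set $f(\frac12-s)=\exp\int_0^s\lambda$ for $s\in[0,\frac12]$, and $f=0.58$ on $(\frac12,1]$. For $i=1,2$, the moment $m_i(s)=\int_0^1F_{1/2-s}^{\,i}$ satisfies
\[
m_i'=1-i\lambda m_i,\qquad m_i(0)=0.58^i/2 .
\]
Hence $m_1=\alpha$, and the variance $Q=m_2-m_1^2$ satisfies
\[
Q'=1-2\alpha-2\lambda Q,\qquad Q(0)=\gamma .
\]
By the choice of $\lambda$, $Q=\gamma$ up to time $s_1$. After that, $Q(s_1+\tau)=\gamma+\tau(\frac12-2\beta-\tau)$. This is at least $\gamma$ for $0\le\tau\le\frac12-s_1$, because $s_1>2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{example.thm}]
Fix a large integer $k$ and a small $\epsilon>0$. Let $f_j=f(j/2k)$ for $1\le j\le k+1$, and let $\theta_j=f_{j+1}/f_j\in(0,1]$ for $1\le j\le k$. The notation $O_k(\cdot)$ hides constants that depend on $k$, but not on $\epsilon$, $n$ or the placement.

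\emph{The network.}
It has two sides. The first side consists of blocks $B_1,\dots,B_k$. Block $B_j$ is a path from $u_j$ to $v_j$ whose edges have weight $n$. For $1\le j<k$, join $u_{j+1}$ to $v_j$ with weight $\theta_j\epsilon^j$, and join $u_{j+1}$ to $u_1$ with weight $(1-\theta_j)\epsilon^j$. Edges of weight zero are omitted.

The second side is built in the same way, with nodes $u_j'$ and $v_j'$. The $2k$ blocks have $n$ nodes in total, and their sizes differ by at most one. Finally, join $v_k$ to $v_k'$ with weight $\theta_k\epsilon^k$, and join $u_1$ to $u_1'$ with weight $(1-\theta_k)\epsilon^k$. The result is a ring with at most $2(k-1)$ chords. Its weight ratio is at most $Cn$, where $C$ depends only on $k$ and $\epsilon$.

\emph{Weakly attached sets.}
Let $x$ be the steady state of any placement. Suppose that a set $S$ induces a connected graph $G[S]$ with all resistances at most $D$, and that the edges leaving $S$ have total weight at most $W$. Let $x^S$ be the steady state of $G[S]$ with those leaders that lie in $S$. If there are none, we hold one node of $S$ fixed at its value in $x$, so that $x^S$ is constant. Then
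\begin{equation}\label{pert.eq}
|x_z-x^S_z|\le DW\qquad\text{for all }z\in S .
\end{equation}
Indeed, $x-x^S$ vanishes at the fixed nodes. On the other nodes, its Laplacian in $G[S]$ has $\ell_1$ norm at most $W$. The inverse of the Laplacian of $G[S]$ grounded at the fixed nodes has entries in $[0,D]$, which gives~\eqref{pert.eq}.

Let $S_j=B_1\cup\dots\cup B_j$, with $S_0=\emptyset$, and let $B_{k+1}$ denote the whole second side. For $S_j$ with $1\le j\le k$, we can take $D=O_k(\epsilon^{1-j})$ and $W=O_k(\epsilon^j)$. The bounds for $S_k$ also hold for $B_{k+1}$. For $B_i$ with $2\le i\le k$, we can take $D=1$ and $W=O_k(\epsilon)$. So $DW=O_k(\epsilon)$ for all of these sets.

\emph{Leaders on different sides.}
By~\eqref{pert.eq}, each side is within $O_k(\epsilon)$ of the opinion of its leader. Hence $\cP/n\ge\frac14-O_k(\epsilon+1/n)$.

\emph{Leaders on the same side.}
The two sides are treated alike, so suppose it is the first. Let $j$ be the largest index of a block that contains a leader. By exchanging the two opinions if needed, we may assume that the leader in $B_j$ that is closest to $v_j$ along the path has opinion $1$.

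In $G[S_j]$, the path $B_j$ meets other edges only at $u_j$, so $x^{S_j}$ equals $1$ at $v_j$. If both leaders lie in $B_j$, then $x^{S_j}$ vanishes on $S_{j-1}\cup\{u_1\}$. Otherwise $j\ge2$ and $x^{S_{j-1}}=0$. In both cases~\eqref{pert.eq} gives
\[
x_{v_j}=1-O_k(\epsilon),\qquad x=O_k(\epsilon)\ \text{ on }S_{j-1}\cup\{u_1\}.
\]

For $j<i\le k+1$, the set $B_i$ contains no leader. By~\eqref{pert.eq}, $x=\xi_i+O_k(\epsilon)$ on $B_i$ for some number $\xi_i$. The net current into $B_i$ is zero. Dividing this balance by $\epsilon^{i-1}$ gives
\[
\theta_{i-1}(x_{v_{i-1}}-\xi_i)+(1-\theta_{i-1})(x_{u_1}-\xi_i)=O_k(\epsilon).
\]
By induction on $i$, $\xi_i=f_i/f_j+O_k(\epsilon)$.

Thus, outside the single block $B_j$, the opinions follow a step approximation of $F_{j/2k}$. This function takes values in $[0,1]$ and is monotone on $[j/2k,1]$, so the first two moments are approximated to within $O(1/k)$. Lemma~\ref{profile.lem} gives
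\[
\cP/n\ge0.0841-O(1/k)-O_k(\epsilon+1/n).
\]
We choose $k$ large, then $\epsilon$ small, and then $n$ large. Every placement then has $\cP\ge0.084\,n$.
\end{proof}

\section{Conclusion}\label{conclusion.sec}
We have studied the disagreement and polarization that remain when two opposing leaders are placed optimally. Among large connected unweighted networks, only the ring and the complete graph can be worst, and for polarization the ring is separated from all others by a constant factor. The constant $1/12$ persists for weight ratios $o(n)$ and fails for ratios of order $n$.

Two questions remain open. The first is the best constant for unrestricted weights, which lies between $0.084$ and $1/6$. The second is to identify the unweighted networks that force the most polarization after the ring.

\end{document}
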